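# Parallel Fourier Acquisition and Sparsity: Exact Recovery Thresholds for Identical and Distinct Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel acquisition, several sensors measure one sparse signal, each through its own spatial profile. We determine, with the exact constant, how many random Fourier samples each sensor needs for recovery by weighted $\ell_1$ minimization. The result covers general deterministic diagonal profiles, spatially varying sparsity, and both identical and distinct sampling. The threshold is an explicit maximum over subspaces of the sensor space: all subspaces for identical sampling, and coordinate subspaces for distinct sampling. Above it, recovery is exact, stable and robust. Below it, every choice of weights of bounded ratio fails. In particular, any $C$ linearly independent analytic profiles divide the required number of samples by exactly $C$, even if all sensors share their frequencies and the sparsity is unevenly distributed.

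## I. Introduction

A single-sensor compressed sensing (CS) system observes a sparse vector $x\in\mathbb C^N$ through one matrix. A parallel acquisition system [1], [2] has $C$ sensors and observes
$$y_c=\tilde A_cH_cx+e_c,\qquad c=1,\dots,C.\tag{1}$$
Here $\tilde A_c\in\mathbb C^{n\times N}$ is a sampling matrix and $H_c$ is a fixed *sensor profile*. Sampling is *identical* if $\tilde A_1=\dots=\tilde A_C$, and *distinct* if these matrices are independent. We stack (1) as $y=Ax+e$, with $\|e\|_2\le\eta$, and recover $x$ by weighted basis pursuit:
$$\min_{x'\in\mathbb C^N}\ \sum_jw_j|x'_j|\quad\text{subject to}\quad\|Ax'-y\|_2\le\eta.\tag{2}$$
The basic question is how far additional sensors reduce $n$. Chun, Li and Adcock [1] call a guarantee optimal when $n$ falls like $1/C$.

### A. Applications

The leading example is parallel magnetic resonance imaging [9]. There the $H_c$ are diagonal coil sensitivities, all coils share one set of Fourier samples, and the scan time is roughly proportional to $n$. Papoulis' generalized sampling [10], which includes derivative sampling, has the same form with time and frequency exchanged. We therefore study Fourier sampling with diagonal profiles.

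### B. Contributions

Suppose that the sensitivities at position $t$ form the vector $h(t)\in\mathbb C^C$, and that a pixel at $t$ is nonzero with probability $\rho(t)$. We prove that the critical value of $n/N$ is
$$p_*=\max_U\ \frac1{\dim U}\int_{\{t:\,h(t)\in U\}}\psi(\rho(t))\,dt,$$
where $\psi$ is the complex Donoho–Tanner function [5], [6]. The maximum is over all nonzero subspaces of $\mathbb C^C$ for identical sampling, and over nonzero coordinate subspaces for distinct sampling.

The guarantees in [1], [2] are sufficient conditions with logarithmic factors and unspecified constants. Those papers introduced the sparse and distributed model and observed phase transitions numerically. The uniform guarantees in [3] concern subgaussian matrices.

Exact results are known in other settings. For one real Gaussian sensor, optimal weights make the thresholds of the sparsity levels add [7]. A Gaussian matrix shared by several channels can be analysed by the min–max theorem of [8]. The closest result is due to Chen, Zhang, Ji, Dong and Liu [4]. They prove the Donoho–Tanner threshold for a uniformly random support when the row-space projection has nearly constant diagonal and small off-diagonal entries. This covers a single subsampled Fourier matrix. They also show by example that uneven observation of the coordinates can destroy that threshold. Sensor profiles cause such unevenness, and the formula above measures its exact cost.

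Our proof has three parts. Section III rescales the columns of $A$ so that each pixel has a prescribed leverage score. Section IV shows that a leverage above or below $\psi(\rho(t))$ produces, respectively, an approximate dual certificate or an approximate descent direction. Section V makes both exact.

### C. Notation

We write $P_\Delta$ for the coordinate projection onto $\Delta$, $\mathbb T$ for the unit circle, and $u^+$ or $(u)_+$ for the positive part. Products of vectors are entrywise, and $z^j=z_1^{j_1}\cdots z_d^{j_d}$. The variable $Z$ is standard complex Gaussian, with $\mathbb E|Z|^2=1$. Constants denoted by $K$, or implied by $\lesssim$, are independent of $N$ and may change between occurrences. We use the Poincaré inequality on $\mathbb T^N$, which states that $\operatorname{Var}F\le\mathbb E\|\nabla F\|_2^2$ for real Lipschitz $F$.

## II. Fourier sampling and distributed sparsity: The exact threshold

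### A. Setup

Fix $C$ and the spatial dimension $d$. Let $N=M^d$, index the pixels by $j\in\{0,\dots,M-1\}^d$, and put $t_j=j/M$. Let $h:[0,1]^d\to\mathbb C^C$ be Riemann integrable with $\|h(t)\|_2=1$. This normalization is the joint isometry condition of [1]. We assume that for each subspace $U$ the set
$$T_U=\{t:h(t)\in U\}$$
has a boundary of measure zero. All piecewise real-analytic profiles qualify.

The measurement matrix is
$$A_{(c,i),j}=n^{-1/2}h_c(t_j)\,z_{c,i}^{\,j},\qquad c\le C,\ i\le n,\qquad n/N\to p\in(0,\infty),$$
where the frequencies $z_{c,i}$ are uniform on $\mathbb T^d$.

- For *identical* sampling, $z_{c,i}=z_i$ with $z_1,\dots,z_n$ independent, and $\mathcal U$ is the set of nonzero subspaces of $\mathbb C^C$.
- For *distinct* sampling, all $z_{c,i}$ are independent, and $\mathcal U$ is the set of nonzero coordinate subspaces.

In both cases the columns of $A$ have unit norm and $\mathbb EA^*A=I$.

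**Definition 2.1 (Signal model).** Let $\rho$ be a Riemann integrable function from $[0,1]^d$ into a compact subset of $(0,1)$, and put $\rho_j=\rho(t_j)$. Draw $\chi_j\sim\mathrm{Bernoulli}(\rho_j)$ and uniform phases $\sigma_j\in\mathbb T$, all independent of each other and of $A$. The support is $S=\{j:\chi_j=1\}$. A vector $x$ is *compatible* if $x_j=|x_j|\sigma_j$ for $j\in S$.

The magnitudes are arbitrary. Weights are *admissible* if $K^{-1}\le w_j\le K$ for a constant $K$. Define
$$\psi(\rho)=\min_{\theta\ge0}\big\{\rho(1+\theta^2)+(1-\rho)\,\mathbb E(|Z|-\theta)_+^2\big\}.\tag{3}$$
This function is continuous, and $\rho<\psi(\rho)<1$ on $(0,1)$. For bounded measurable $\lambda\ge0$, put
$$\Upsilon(\lambda)=\max_{U\in\mathcal U}\frac1{\dim U}\int_{T_U}\lambda(t)\,dt .$$
The maximum is attained because the integral is upper semicontinuous in $U$, by Fatou's lemma.

### B. Recovery guarantee and converse

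**Theorem 2.2 (Exact threshold).** *In either sampling scenario, let $p_*=\Upsilon(\psi\circ\rho)$.*

*(i) If $p>p_*$, there are deterministic admissible weights with the following property. For each $0<\epsilon<1$ there is $K$ such that, for all large $N$ and with probability at least $1-\epsilon$,*
$$\|x-\hat x\|_2\le K\big(\|x-P_Sx\|_1+\sqrt N\,\eta\big)$$
*for every compatible $x$, every $e$ with $\|e\|_2\le\eta$, and every minimizer $\hat x$ of (2). In particular, with probability tending to one, noiseless recovery is exact for all compatible $x$ supported in $S$.*

*(ii) If $p<p_*$, take any admissible weights, which may be functions of $A$. With probability tending to one, no compatible $x$ with support $S$ is a minimizer of (2) for $y=Ax$ and $\eta=0$.*

Since $|S|$ is of order $N$, the noise term has the same order as the term $\sqrt s\,\eta$ in [1]. A single sensor has threshold $\int\psi(\rho)$, so the theorem characterizes optimal recovery.

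**Corollary 2.3 (Optimal recovery).** *The threshold is $1/C$ times the single-sensor threshold if and only if*
$$\int_{T_U}\psi(\rho)\le\frac{\dim U}{C}\int_{[0,1]^d}\psi(\rho)\qquad\text{for all }U\in\mathcal U.$$

### C. Discussion: Identical versus distinct

One shared frequency yields at most $\dim U$ independent equations about the pixels in $T_U$. The theorem says that these pixels need $N\int_{T_U}\psi(\rho)$ equations, and that there is no other obstruction. The formula thus has the shape of Edmonds' matroid partition theorem [11]. With distinct frequencies, a linear relation among the profiles no longer relates the measurements, so only the zeros of the profiles matter.

The constants and weights depend on $h$, $\rho$ and $p$. Part (ii) applies to unweighted basis pursuit, but we do not claim that constant weights attain $p_*$. The frequencies must be drawn off the grid, as Section VI-D shows.

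## III. Random frequencies: Prescribing the leverage scores

### A. Setup

Let $T\subseteq[0,1]^d$ have positive measure and a boundary of measure zero, and put $\mathcal J=\{j:t_j\in T\}$. For $u\in\mathbb R^{\mathcal J}$, form $A_u$ from the columns $j\in\mathcal J$ of $A$, multiplying column $j$ by $e^{u_j/2}$. Put
$$\Gamma_u=A_u^*A_u,\qquad Q_u=\Gamma_u(I+\Gamma_u)^{-1},\qquad\Psi(u)=\log\det(I+\Gamma_u).$$
The ridge leverage scores are $\partial\Psi/\partial u_j=(Q_u)_{jj}\in[0,1]$. By the Cauchy–Binet formula, $e^{\Psi}$ is the sum of the squared moduli of all minors of $A_u$, including the empty one.

We prescribe the scores by minimizing a log-determinant, following Barthe [12] and Forster [13]. The difficulty is to keep the minimizer bounded as $N\to\infty$.

### B. A lower bound on the determinant

**Lemma 3.1 (Generic rank).** *Let $\Lambda\subset\mathbb Z^d$ be finite, let $h_l\in\mathbb C^C\setminus\{0\}$ for $l\in\Lambda$, and put $\Lambda_U=\{l:h_l\in U\}$. Take $k+C$ frequencies $\zeta_{c,i}\in\mathbb T^d$ per sensor, shared or distinct according to the scenario. For almost every such choice, the matrix $[h_{l,c}\zeta_{c,i}^l]_{(c,i),l}$ has nullity at most*
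$$\max_{U\in\mathcal U}\big(|\Lambda_U|-k\dim U\big)_+.$$

*Proof.* A nonzero polynomial is nonzero almost everywhere on the torus. It therefore suffices to treat generic complex frequencies.

Consider distinct sampling. By the defect form of Hall's theorem, all but the stated number of columns $l$ can be assigned to sensors $c$ with $h_{l,c}\ne0$, with at most $k$ columns per sensor. Give each assigned column its own row of that sensor. The resulting minor is multilinear in the vectors $(\zeta_{c,i}^l)_l$, and vectors of this form span $\mathbb C^\Lambda$. The minor is nonzero when they are replaced by the coordinate vectors of the assigned columns. Hence it does not vanish identically.

For identical sampling, put $F_x(\zeta)=\sum_lx_lh_l\zeta^l$ and define
$$\mathcal N_i=\{x:F_x(\zeta_1)=\dots=F_x(\zeta_i)=0\},\qquad E_i=\{F_x(\zeta):x\in\mathcal N_i\}.$$
Then $E_i$ is a rational map from $(\zeta,\zeta_1,\dots,\zeta_i)$ to a Grassmannian, and it is symmetric in $\zeta_1,\dots,\zeta_i$.

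Suppose that $\mathcal N_{k+C}\neq0$ generically. The $C+1$ nested spaces $E_k\supseteq\dots\supseteq E_{k+C}$ are then nonzero, so $E_i=E_{i+1}$ for some $k\le i<k+C$. Thus $E_{i+1}$ does not depend on $\zeta_{i+1}$. By symmetry it depends only on $\zeta$. Multiplying all the frequencies, including $\zeta$, by a common factor merely rescales the coordinates $x_l$, and so leaves $E_{i+1}$ unchanged. Therefore $E_i$ is a constant subspace $U$.

Every $x\in\mathcal N_i$ now has $F_x(\zeta)\in U$ for all $\zeta$. Comparing coefficients gives $\mathcal N_i\subseteq\mathbb C^{\Lambda_U}$. For $r<i$, the space $\mathcal N_r\cap\mathbb C^{\Lambda_U}$ contains $\mathcal N_i$, so evaluation at a generic point maps it onto $U$. Each of the first $i$ generic frequencies therefore lowers its dimension by $\dim U$. Hence $\dim\mathcal N_{k+C}\le\dim\mathcal N_i=|\Lambda_U|-i\dim U$. ∎

**Lemma 3.2 (Determinant bound).** *Let $\lambda:[0,1]^d\to[0,1]$ be Riemann integrable with $\Upsilon(\lambda)<p$, and put $\lambda_j=\lambda(t_j)$. For each $\delta>0$ there is $K_\delta$ such that, for all large $N$ and all $u$,*
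$$\mathbb E\Psi(u)\ge\sum_{j\in\mathcal J}\lambda_ju_j^+-\delta N\|u^+\|_\infty-K_\delta N.\tag{4}$$

*Proof.* We prove (4) for a periodic sampling pattern and transfer it to random frequencies by subharmonicity. It suffices to obtain (4) with a fixed multiple of $\delta$. Put $u_j^+=0$ for $j\notin\mathcal J$.

*Step 1: a periodic pattern.* Fix $\Upsilon(\lambda)<p_1<p_2<p$, and let $\Lambda=\{0,\dots,L-1\}^d$. For all large $L$,
$$\sum_{l\in\Lambda}\lambda(s+l/L)\,\mathbf 1\{h(s+l/L)\in U\}\le p_1L^d\dim U\tag{5}$$
for all $s\in[0,1/L)^d$ and $U\in\mathcal U$. Otherwise there would be violating subspaces $U_L\to U$ along a subsequence. Bound their indicators by a continuous cutoff of $\operatorname{dist}(h,U)$, pass to the limit in the Riemann sums, and shrink the cutoff. This gives $\int_{T_U}\lambda\ge p_1\dim U$, a contradiction.

Put $k=\lceil p_1L^d\rceil$, and fix $L$ so large that also $k+C\le p_2L^d$. Let $B(s)$ be the matrix of Lemma 3.1 with $h_l=h(s+l/L)$. By Fubini's theorem, we can fix the $\zeta_{c,i}$ so that, for almost every $s$, the lemma holds for every subset $\Lambda'\subseteq\Lambda$. By (5), the columns in $\Lambda'$ then have rank at least
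$$\min\Big\{|\Lambda'|,\ \min_U\big(|\Lambda'\setminus\Lambda_U|+k\dim U\big)\Big\}\ge\sum_{l\in\Lambda'}\lambda(s+l/L).$$
Given numbers $v_l\ge0$, select independent columns greedily in decreasing order of $v_l$, stopping at zero. The selected set $\Lambda_0$ contains a basis of each set $\{l:v_l>r\}$, $r\ge0$. Integrating the rank bound over $r$ gives
$$\sum_{l\in\Lambda_0}v_l\ge\sum_{l\in\Lambda}\lambda(s+l/L)v_l.\tag{6}$$

Let $q=\lfloor M/L\rfloor$. The *reference frequencies* of sensor $c$ are all the coordinatewise $q$th roots of its $\zeta_{c,i}$. There are $(k+C)q^d\le p_2N$ of them. Let $\Psi^0$ be the corresponding log-determinant, still with normalization $n^{-1/2}$.

Call $\{j_0+ql:l\in\Lambda\}$ the *fibre* of $j_0\in\{0,\dots,q-1\}^d$. The fibres cover all but $o(N)$ pixels. Summing over roots of unity shows that columns in different fibres are orthogonal. The Gram matrix of one fibre is $(q^d/n)B_{j_0}^*B_{j_0}$, where $B_{j_0}=[h_c(t_{j_0+ql})\zeta_{c,i}^l]$.

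If $s$ lies in the cell $t_{j_0}+[0,1/M)^d$, then $t_{j_0+ql}=s+l/L+O(L/M)$. For almost every $s$, both $h$ and $\lambda$ are continuous at all the points $s+l/L$. Discard a fraction $\delta$ of the values of $s$, so that this continuity is uniform and the nonzero Gram determinants of column subsets of $B(s)$ are bounded below.

For large $N$, all but a fraction $2\delta$ of the cells contain a remaining $s$. In each of these fibres, apply (6) with $v_l=u^+_{j_0+ql}$. The selected columns of $B_{j_0}$ have Gram determinant bounded below, and $\lambda(s+l/L)\ge\lambda_{j_0+ql}-\delta$. Since $\det(I+\Gamma)$ is at least every principal minor of a positive semidefinite $\Gamma$, we obtain
$$\Psi^0(u)\ge\sum_j\lambda_ju_j^+-4\delta N\|u^+\|_\infty-K_\delta N.\tag{7}$$

*Step 2: subharmonicity.* As a function of complex frequencies, $\Psi$ is the logarithm of a sum of squared moduli of polynomials. It is therefore subharmonic in each scalar variable.

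Let $\Theta$ be a large constant and $r=e^{-\Theta/M}$. Independently replace each reference frequency $z$ by a random point of $\mathbb T^d$, drawn from the product Poisson kernel at $rz$. In the identical scenario the replacement is shared by all sensors. Let $\Psi^1$ be the resulting log-determinant.

By subharmonicity, $\mathbb E\Psi^1$ is at least the value at the frequencies $rz$. Passing from $z$ to $rz$ multiplies column $j$ by $r^{j_1+\dots+j_d}$, which lowers $u_j$ by at most $2d\Theta$. Hence
$$\mathbb E\Psi^1(u)\ge\Psi^0(u)-2d\Theta N.\tag{8}$$

*Step 3: coupling.* Divide $\mathbb T^d$ into $J^d$ congruent boxes, where $J=\lfloor M/\sqrt\Theta\rfloor$. The Poisson kernels at $rz$ and $rz'$, for $z,z'$ in one box, differ in total variation by $O(1/(J(1-r)))=O(\Theta^{-1/2})$.

A uniform frequency can be generated by choosing a uniform box, a uniform $z'$ in it, and then a point from the kernel at $rz'$. Generate the $n$ actual frequencies in this way. Each box is chosen a binomial number of times, with mean $(p+o(1))\Theta^{d/2}$. The number of reference frequencies in it is at most
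$$(k+C)(q/J+1)^d\le p_2\Theta^{d/2}\big(1+O(L\Theta^{-1/2})\big).$$
Within each box, pair reference frequencies with actual ones as far as possible, and couple each pair maximally. Do this separately for each sensor in the distinct scenario. Since $p_2<p$, Chebyshev's inequality shows that for large $\Theta$ the expected number of rows from Step 2 that are absent from the actual matrix is at most $\delta N$.

Adding rows does not decrease $\Psi$. Deleting one decreases it by at most $\log(1+Ne^{\|u^+\|_\infty}/n)\le\|u^+\|_\infty+K$. Together with (7) and (8), this proves (4). ∎

### C. The scaling

**Proposition 3.3 (Prescribed leverage).** *Let $\lambda$ be Riemann integrable, with $\lambda=0$ off $T$, $0<c_0\le\lambda\le1-c_0$ on $T$, and $\Upsilon(\lambda)<p$. For large $N$ there is a deterministic $u$ with $\|u\|_\infty\lesssim1$ and*
$$\mathbb E(Q_u)_{jj}=\lambda_j\qquad(j\in\mathcal J).$$
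*Moreover, at least $N/K_0$ indices satisfy $e^{u_j}\ge K_0^{-1}\max_ke^{u_k}$, where $K_0$ depends only on $c_0$, $p$ and $T$.*

*Proof.* Minimize $\mathbb E\Psi(u)-\sum_j\lambda_ju_j$ over $[\log c_0-1,R]^{\mathcal J}$, where $R>0$. Since $(Q_u)_{jj}\le e^{u_j}$, the lower constraints are inactive. Thus $\mathbb E(Q_u)_{jj}\le\lambda_j$, with equality unless $u_j=R$.

For $j\ne k$ we have $\mathbb E|(A^*A)_{jk}|^2\le1/n$. The Cauchy–Schwarz inequality for the expected spectral measure gives
$$1-c_0\ge\mathbb E(Q_u)_{jj}\ge\frac{(\mathbb E(\Gamma_u)_{jj})^2}{\mathbb E(\Gamma_u+\Gamma_u^2)_{jj}}\ge\frac{e^{u_j}}{1+e^{u_j}+n^{-1}\sum_ke^{u_k}}.$$
As $u$ is bounded below, this implies $\max_je^{u_j}\lesssim N^{-1}\sum_ke^{u_k}$. The last assertion follows, with $K_0$ independent of $R$.

Choose $\gamma>0$ so that Lemma 3.2 applies to $(1+\gamma)\lambda$. Hadamard's inequality gives $\Psi(0)\le N\log2$. Comparing the minimizer with $0$, we find
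$$N\log2\ge\gamma\sum_j\lambda_ju_j^+-\delta N\|u^+\|_\infty-K_\delta N.$$
The sum is at least $c_0K_0^{-1}N(\|u^+\|_\infty-\log K_0)$. Taking $\delta=\gamma c_0/(2K_0)$ bounds $\|u^+\|_\infty$ independently of $R$ and $N$. Now choose $R$ larger than this bound. ∎

## IV. Random phases: Approximate certificates and descent directions

In this section $u$ is deterministic and bounded, and indices run over $\mathcal J$. We use a divergence-free message passing iteration [15]. Its analysis adapts the moment methods of [16], [17] and the injective tree sums of [18] to a nonconstant diagonal. The counting in Lemma 4.1 is of the kind used for Vandermonde matrices in [14].

A *word* is a finite sum of finite products of $\Gamma_u$ and bounded deterministic diagonal matrices. We write $X\prec a$ if $\|X\|_{L^q}\le K_{q,\delta}N^\delta a$ for all finite $q$ and all $\delta>0$, uniformly in any indices. For vectors, $X\approx Y$ means that $\max_j\|X_j-Y_j\|_{L^q}\to0$ for all finite $q$.

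### A. Moment estimates

**Lemma 4.1 (Entries of words).** *For a word $W$, the matrix $\mathbb EW$ is diagonal and bounded, and $\|W_{jk}-\mathbb EW_{jk}\|_{L^q}\le K_qN^{-1/2}$. Also $\|W\|_{2\to2}\prec1$, and $\mathbb E(\Gamma_u^r)_{jj}\le(Kr)^r$ for all $r\geq 1$.*

*Proof.* Consider a product with $r$ factors $\Gamma_u$. Its $(j,k)$ entry is $n^{-r}$ times a sum over $r$ rows and $r-1$ inner pixels. Each term is a bounded coefficient times a monomial in the frequencies. The exponents add up to $k-j$, so the mean is zero if $j\ne k$.

Centring deletes exactly the constant monomials. For even $q$, the $q$th central absolute moment is therefore a sum over $q$-tuples of nonconstant monomials, half of them conjugated, whose product is constant. Partition the $qr$ row positions according to the frequency they use. A partition with $b$ blocks arises from $O(n^b)$ choices of rows.

Form a graph on the blocks in which each inner pixel is an edge between its two neighbouring positions. Suppose it has $f$ components. Constancy of the product is a linear system for the inner pixels. Its matrix is the incidence matrix of the graph, of rank $b-f$. There are thus at most $N^{q(r-1)-b+f}$ solutions, and the contribution is $O(N^{f-q})$.

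Each of the $q$ monomials lies in one component, and a monomial alone in its component would be constant. Hence $f\le q/2$, which proves the entry bound.

The same count without centring, with $q=f=1$ and at most $r^r$ partitions, bounds the means. Finally, $\mathbb E\|W\|_{2\to2}^{2q}\le\mathbb E\operatorname{tr}(W^*W)^q=O(N)$ for each $q$. ∎

Let $\mathcal G$ be a connected rooted directed multigraph with a word $W^e$ on each edge. Put
$$\operatorname{val}_j(\mathcal G)=\sum_\iota\prod_{e=(a\to b)}W^e_{\iota a,\iota b},$$
where $\iota$ runs over injective labellings of the vertices that give the root the label $j$. Call $\mathcal G$ *balanced* if in-degree equals out-degree at each vertex. Call it a *cactus* if each edge lies on exactly one undirected cycle.

**Lemma 4.2 (Graph sums).** *If $\mathcal G$ is balanced but not a cactus, then $\operatorname{val}_j(\mathcal G)\prec N^{-1/2}$.*

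*Proof.* We allow edge matrices $W+E$ with $\|E\|_{2\to2}\prec N^{-1/2}$. By Lemma 4.1, this class is closed under products and under taking diagonal parts. Its off-diagonal entries are $\prec N^{-1/2}$.

A balanced graph has no bridge. It therefore fails to be a cactus exactly when two distinct vertices are joined by three edge-disjoint paths. We use induction on the number $v\ge2$ of vertices, and ignore loops when counting degrees.

If every non-root vertex has degree at least four, there are at least $2v-1$ edges that are not loops. Then $\operatorname{val}_j\prec N^{v-1}N^{-(2v-1)/2}=N^{-1/2}$.

Otherwise some non-root vertex has degree two. Summing freely over its label replaces its two edges and its loops by one matrix product. To restore injectivity, subtract the graphs in which this vertex is merged with another. All these graphs are balanced and have fewer vertices. They retain the two vertices joined by three paths, since neither of those has degree two. The induction hypothesis applies. ∎

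### B. Tree sums

Let $\mathsf t$ be a finite rooted tree. Give each edge a direction and a word, and each vertex $a$ a bounded deterministic function $\phi_a(j,\chi)$. With $\iota$ as above, define
$$X_{\mathsf t}(j)=\sum_\iota\prod_{e=(a\to b)}\bar\sigma_{\iota a}W^e_{\iota a,\iota b}\sigma_{\iota b}\ \prod_a\phi_a(\iota a,\chi_{\iota a}).$$
The conjugate of a tree sum is again a tree sum. A vertex $a$ is *regular* if it does not have exactly one child, or if $\mathbb E\phi_a(j,\chi_j)=0$ for all $j$. We always require non-root vertices to be regular.

A tree is *planted* if its root has one child and carries the function $1$. Each child of the root of $\mathsf t$, with its descendants, determines a planted tree, called a *branch*. If the root of $\mathsf t$ is regular, let $W\mathsf t$ be the planted tree obtained by adding a new root, joined to the old one by an outgoing edge with word $W$. Put $W^\circ_{jk}=\bar\sigma_jW_{jk}\sigma_k\mathbf 1_{j\ne k}$.

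We write ${:}\cdot{:}$ for the Wick product of centred jointly Gaussian variables. The mean of a product of Wick products is the sum, over pairings with no pair inside a single Wick product, of the products of covariances [21].

**Lemma 4.3 (Gaussian limit).** *Fix finitely many trees. For each $j$, let $(Z_{\mathsf b})$ be a centred Gaussian family, independent of everything else, with the same second moments as the sums $X_{\mathsf b}(j)$ of their branches and the conjugates of these sums.*

*(a) Given $(A,\chi_j)$, the joint moments of the $X_{\mathsf t}(j)$ and their conjugates agree, up to errors $\prec N^{-1/2}$, with those of*
$$\phi_{\rm root}(j,\chi_j)\ {:}\prod_{\mathsf b\text{ branch of }\mathsf t}Z_{\mathsf b}{:}\,.$$
*In particular, $X_{\mathsf t}\approx\phi_{\rm root}\,{:}\prod_{\mathsf b}X_{\mathsf b}{:}$, where the same Wick polynomial is used.*

*(b) If $\mathsf t,\mathsf t'$ have regular roots, then $W^\circ X_{\mathsf t}\approx X_{W\mathsf t}$ and $\mathbb EX_{W\mathsf t}(j)X_{W\mathsf t'}(j)=0$. Moreover, uniformly in $j$,*
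$$\mathbb EX_{W\mathsf t}(j)\overline{X_{W\mathsf t'}(j)}=\sum_{k\ne j}\mathbb E|W_{jk}|^2\ \mathbb EX_{\mathsf t}(k)\overline{X_{\mathsf t'}(k)}+o(1).\tag{9}$$

*Proof.* Expand a product of tree sums, and merge tree vertices that receive the same label. We call the vertices of the resulting graph *classes*. A non-root class contains at most one vertex from each factor. Averaging over the phases removes unbalanced graphs. Averaging over the non-root $\chi$'s produces bounded deterministic diagonal factors. By Lemma 4.2, only cacti matter.

Call the class of a cycle nearest the root its *top*. We claim that in a cactus with nonzero contribution, each cycle has length two. We also claim that its lower class consists of two tree vertices, whose edges to their parents are the two edges of the cycle.

Take a cycle, and assume the claim for all cycles below it. Let $\mathsf x$ be a class on it other than the top. The edges of cycles hanging from $\mathsf x$ are parent edges of lower classes. So the parent edges of the vertices in $\mathsf x$ are among the two cycle edges at $\mathsf x$, and $\mathsf x$ has at most two vertices.

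Suppose it has only one. No cycle can hang from $\mathsf x$, since that would merge two children of the same vertex. This vertex therefore has exactly one child, and regularity makes the contribution zero. Hence each class other than the top uses both of its cycle edges as parent edges. An edge is the parent edge of only one vertex, so the cycle has length two. This proves the claim.

The surviving graphs are thus obtained by pairing branches from different factors and identifying each pair through an isomorphism. Evaluate such a doubled tree by removing its leaves in turn. A leaf whose parent has label $i$ contributes a sum of the form $\sum_{k\ne i}W_{ik}\phi_kW'_{ki}$, up to a bounded number of excluded terms of size $\prec N^{-1}$. By Lemma 4.1, this sum differs from its bounded mean by $\prec N^{-1/2}$.

The value therefore factors over the pairs of branches, which is the Wick formula in (a). Applying that formula to the even moments of the difference gives the second assertion of (a). Removing the last leaf gives (9). The mean of $X_{W\mathsf t}(j)X_{W\mathsf t'}(j)$ vanishes because of the factor $\bar\sigma_j^2$.

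Finally, $W^\circ X_{\mathsf t}-X_{W\mathsf t}$ consists of the terms in which a non-root vertex $a$ of $\mathsf t$ takes the label of the new root. Expand an even moment of such a term. The argument above still applies, and shows that every edge of a contributing cactus is the parent edge of a vertex in a non-root class. The parent edge of $a$ is not. So no cactus contributes, and the difference is $\approx0$. ∎

### C. The two constructions

Let $\partial_j(v)=\operatorname{Re}(\bar\sigma_jv)$ for $j\in S$, and $\partial_j(v)=|v|$ otherwise. This is the directional derivative of the modulus at the $j$th entry of a compatible signal with support $S$.

**Proposition 4.4.** *For each $\kappa>0$ there is $\gamma>0$, depending only on $\kappa$ and the range of $\rho$, such that the following hold.*

*(+) Suppose $\mathbb E(Q_u)_{jj}\ge\psi(\rho_j)+\kappa$ for all $j$. Then there are deterministic $\alpha_j\in[\gamma,1/\gamma]$ such that, for each $\delta>0$ and large $N$, some random vectors $g,b$ satisfy*
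$$P_Sb=0,\quad|b_j|\le\alpha_j-\gamma,\quad\mathbb E\|g\|_2^2\le N,\quad\mathbb E\|P_S(\alpha\sigma)-A_u^*g-b\|_2^2\le\delta N.$$

*(−) Suppose $\mathbb E(Q_u)_{jj}\le\psi(\rho_j)-\kappa$ for all $j$. Then, for each $\delta>0$ and large $N$, some random vector $v$ satisfies $\mathbb E\|v\|_2^2\le2N$ and*
$$\mathbb E\|A_uv\|_2^2\le\mathbb E\operatorname{tr}(Q_u-Q_u^2)+\delta N,\qquad\mathbb E\sum_j\big(\mathbb E[\partial_j(v_j)\mid A]+\gamma\big)_+\le\delta N.$$

*Proof. Step 1: the matrix.* Let $\nu_j$ be the expected spectral measure of $\Gamma_u$ at coordinate $j$. By Lemma 4.1, $\int e^{c_1x}d\nu_j\le2$ for some fixed $c_1>0$. Polynomials multiplied by $e^{-c_1x/4}$ are dense in $C_0[0,\infty)$. We can therefore choose a real polynomial $q$, independent of $N$, that makes $\max_j\int|(1+x)q(x)-1|^2d\nu_j$ as small as we wish.

In case (+) put $W=\Gamma_uq(\Gamma_u)$ and $a_j=1-\psi(\rho_j)$. In case (−) put $W=q(\Gamma_u)$ and $a_j=\psi(\rho_j)$. Define
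$$\ell_j=\mathbb EW_{jj},\qquad s_j^2=\mathbb E(W^2)_{jj},\qquad\tau_j^2=s_j^2-\ell_j^2.$$
For the matrix being approximated, $Q_u$ or $I-Q_u$, we would have $s_j^2\le\ell_j\le1$ and $\ell_j\ge1-a_j+\kappa$. Since $s_j^2-\tau_j^2/a_j=(\ell_j^2-(1-a_j)s_j^2)/a_j$, an accurate enough $q$ gives
$$\ell_j\ge\kappa/2,\qquad s_j^2\le3/2,\qquad s_j^2-\tau_j^2/a_j\ge\kappa^2/2.\tag{10}$$
In case (+) we also require $\int xq^2d\nu_j\le1/2$, and fix $q$ independently of $\delta$. In case (−) we require $\int xq^2d\nu_j\le\mathbb E(Q_u-Q_u^2)_{jj}+\delta/2$.

*Step 2: the target distribution.* We suppress $j$. For $f=f(Z,\chi)$, let $f^{(k)}$ be its Hermite component of total degree $k$ in $(Z,\bar Z)$. Put
$$\mathcal D(f)=\sum_kk\,\mathbb E|f^{(k)}|^2=\tfrac12\mathbb E\|\operatorname{Jac}f\|_F^2,$$
where the Jacobian is the real $2\times2$ one.

The minimizer in (3) satisfies $\rho\theta=(1-\rho)\mathbb E(|Z|-\theta)_+$. As in [4], split $Z$ into a clipped part and a remainder:
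$$G^+=(1-\chi)Z\min\{1,\theta/|Z|\},\qquad G^-=Z-G^+.$$
We have $\mathbb E|G^-|^2=\psi(\rho)-\rho\theta^2$ and $\mathbb EG^+\overline{G^-}=\rho\theta^2$. Taking $G=G^\pm$ in the respective case, it follows that
$$\mathbb EG\bar Z=a,\qquad\mathbb E|G|^2=a-\rho\theta^2,\qquad\mathcal D(G)\le a.$$
For the inequality, note that $\operatorname{Jac}G$ is symmetric with eigenvalues in $[0,1]$, and that $\frac12\mathbb E\operatorname{tr}\operatorname{Jac}G=a$ by Gaussian integration by parts. Rotation invariance gives $\mathbb E[G\mid\chi]=\mathbb E[GZ\mid\chi]=0$.

Define $\alpha>0$, $V$ and $f$ by
$$\alpha^2=\Big(\frac{\tau\theta}a\Big)^2+\frac{s^2-\tau^2/a}\rho,\qquad V=\frac\tau aG\pm\alpha\chi,\qquad f=\frac{V-\tau Z}\ell.$$
Then $\mathbb E|V|^2=s^2$ and $\mathbb EV\bar Z=\tau$. Also $\ell^2\mathcal D(f)\le\tau^2/a-\tau^2$. By (10),
$$\mathbb E|f|^2=1,\quad\mathbb EfZ=\mathbb Ef\bar Z=0,\quad\mathbb Ef\in\mathbb R,\quad\mathcal D(f)\le\min\{1-\kappa^2/3,\ K\tau^2\}.\tag{11}$$
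Moreover, $\alpha\le1/\gamma$ and $\rho(\alpha-\tau\theta/a)\ge\gamma$ for a suitable $\gamma$.

*Step 3: the iteration.* Fix a small $\delta'>0$. Truncate the Hermite expansion of $f_j$ at degree $\lceil\delta'^{-2}\rceil$, or at degree zero if $\tau_j<\delta'$. Rescale the result to unit norm and call it $\tilde f_j$. By (11), $\|f_j-\tilde f_j\|_{L^2}\lesssim\delta'$. The first three properties in (11) persist, and $\mathcal D(\tilde f_j)\le1-\kappa^2/4$.

We define vectors $\beta^r$, each a finite sum of tree sums with regular roots, such that $\mathbb E|\beta_j^r|^2=1+o(1)$. Start with $\beta^0=1$. Given $\beta^r$, replace each of its trees $\mathsf t$ by $W\mathsf t$ to obtain $Y^{r+1}\approx W^\circ\beta^r$. Lemma 4.1 gives $\sum_{k\ne j}\mathbb E|W_{jk}|^2=\tau_j^2+o(1)$. By Lemma 4.3, the moments of $Y_j^{r+1}$ given $(A,\chi_j)$ therefore approach those of $\tau_jZ$.

Expand $\tilde f_j(Y_j^{r+1}/\tau_j,\chi_j)$ into Wick products of planted tree sums, and replace each product by its tree sum using Lemma 4.3(a). If $\tau_j<\delta'$, this function depends only on $\chi_j$ and no division occurs. We obtain
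$$\beta_j^{r+1}\approx\tilde f_j(Y_j^{r+1}/\tau_j,\chi_j).$$
The new roots are regular, because the coefficients of degree one have mean zero by (11).

Put $\varrho_j^r=\mathbb E\beta_j^{r+1}\overline{\beta_j^r}$. In this paragraph we omit errors that tend to zero uniformly in $j$. The number $\varrho_j^0=\mathbb E\tilde f_j$ lies in $[-1,1]$. Let $r\ge1$. If $\tau_j<\delta'$, then $\varrho^r_j=1$. Otherwise, by (9), the correlation $\varrho$ of $Y_j^{r+1}$ and $Y_j^r$ is a weighted average of the $\varrho_k^{r-1}$. By induction it is real, and
$$1-\varrho_j^r=\sum_k(1-\varrho^k)\,\mathbb E|\tilde f_j^{(k)}|^2\le(1-\kappa^2/4)(1-\varrho).$$
Consequently $\mathbb E|\beta_j^{r+1}-\beta_j^r|^2\le4(1-\kappa^2/4)^r+o(1)$.

Let $v=W(\sigma\beta^r)$, so that $\bar\sigma_jv_j\approx\ell_j\beta_j^r+Y_j^{r+1}$. Convergence of the conditional moments to Gaussian ones implies conditional convergence in each Wasserstein distance. On an extended probability space, we can thus couple $Y^{r+1}_j$ closely to $\tau_jZ_j$, where each $Z_j$ is standard Gaussian and independent of $(A,\chi_j)$. Recall that $V_j=\ell_jf_j+\tau_jZ$. Taking $\delta'$ small, then $r$ large, then $N$ large makes
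$$\max_j\ \mathbb E\,|\bar\sigma_jv_j-V_j(Z_j,\chi_j)|^2\tag{12}$$
as small as we wish.

For every word $W'$ we also have
$$\mathbb E\,(\sigma\beta^r)^*W'(\sigma\beta^r)=\mathbb E\operatorname{tr}W'+o(N).\tag{13}$$
Indeed, the diagonal of $W'$ gives the trace. The remainder pairs a tree having a regular root with a planted tree, and such a pair has mean $o(1)$ by Lemma 4.3(a).

*Step 4: conclusion.* In case (+), $V_j=\alpha_j$ on $S$, and $|V_j|\le\tau_j\theta_j/a_j\le\alpha_j-\gamma$ off $S$. Take $g=A_uq(\Gamma_u)(\sigma\beta^r)$ and $b_j=-(1-\chi_j)\sigma_jV_j$. Then $A_u^*g=v$, and (12) and (13) give the claims.

In case (−), the equation for $\theta_j$ gives
$$\mathbb E[\partial_j(\sigma_jV_j)\mid A]=-\rho_j(\alpha_j-\tau_j\theta_j/a_j)\le-\gamma.$$
Since $\partial_j$ is 1-Lipschitz, (12) and (13) again give the claims. ∎

## V. From approximate to exact: Proof of Theorem 2.2

### A. Recovery above the threshold

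A small mean-square error in a dual certificate does not imply exact recovery. We remove the error with fresh batches of samples, as in the golfing scheme [19], [20]. In each round we also thin the support slightly, which lets us square the error. Thinning is also used, in a single round, in [4]. The rounds together consume an arbitrarily small fraction of the samples.

*Step 1: the initial certificate.* Let $p>p_*$. By continuity, we can choose $\mu<1$, $\kappa>0$ and $p_0<p$ such that $\sup\rho/\mu<1$ and $\lambda=\psi(\rho/\mu)+\kappa$ satisfies $\sup\lambda<1$ and $\Upsilon(\lambda)<p_0$.

Let $S_0$ be a random support with probabilities $\rho_j/\mu$. Call the samples $i\le p_0N$ batch $0$. Apply Propositions 3.3 and 4.4(+) to this batch and to $S_0$, with $T=[0,1]^d$, and set
$$w_j=\alpha_je^{-u_j/2}.$$
After decreasing $\gamma$, we have $\gamma\le w_j\le1/\gamma$. For every $\delta>0$ and large $N$ there are $g$, supported on batch $0$, and $b$, vanishing on $S_0$, with
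$$|b_j|\le w_j-\gamma,\qquad\mathbb E\|g\|_2^2\le K_1N,\qquad\mathbb E\|P_{S_0}(w\sigma)-A^*g-b\|_2^2\le\delta N.\tag{14}$$
None of $w$, $\gamma$ and $K_1$ depends on $\delta$.

*Step 2: the rounds.* We use $O(\log\log N)$ rounds. In round $i\ge1$, take a new batch of $n_i=\lfloor2^{-i-1}(p-p_0)N\rfloor$ samples per sensor. Form $S_i$ by retaining each element of $S_{i-1}$ independently with probability $\mu_i=\mu^{2^{-i}}$. Let $\mathcal F_i$ be generated by the batches and supports up to round $i$. It is independent of $\sigma$.

For a constant $R\ge1$, let $\mathcal K_i$ be the set of vectors $A^*g+b$ such that $g$ is supported on batches $0,\dots,i$ and
$$\|g\|_2\le(2-2^{-i})R\sqrt N,\qquad P_{S_i}b=0,\qquad|b_j|\le(w_j-\gamma)\mathbf 1_{j\notin S_0}+(1-2^{-i})\gamma/2.$$
These compact convex sets increase with $i$. Put
$$r_i(\sigma)=\operatorname{dist}(P_{S_0}(w\sigma),\mathcal K_i),\qquad\xi_i=N^{-1}\mathbb E_\sigma r_i^2.$$
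We claim that, with $K$ depending on $R$ but not on $i$ or $\delta$,
$$\mathbb E[\xi_{i+1}\mid\mathcal F_i]\le K^{i+1}(\xi_i^2+\xi_i/N).\tag{15}$$

Condition on $\mathcal F_i$. Choose measurably in $\sigma$ a best approximation $P_{S_0}(w\sigma)=A^*g+b+e$, with $\|e\|_2=r_i$. Multiply on the right by $\sigma^*\operatorname{diag}(w)^{-1}$ and average over $\sigma$. This gives a matrix identity
$$P_{S_0}=A^*Y+B+E.\tag{16}$$
The rows of $B$ indexed by $S_i$ vanish. By Bessel's inequality, all rows of $B$ have norm at most $K$, while $\|Y\|_F^2\le KN$ and $\|E\|_F^2\le K\xi_iN$.

Now fix $\sigma$. Let $A'$ be $A$ with all rows outside batch $i+1$ set to zero, and put $X=e-(n/n_{i+1})A'^*A'e$. Each $X_j$ is, up to sign, a centred average of $n_{i+1}$ independent variables. These have second moment at most $r_i^2$ and modulus at most $\sqrt Nr_i$. Therefore
$$\mathbb E|X_j|^2\le K^{i+1}r_i^2/N,\qquad\mathbb E|X_j|^4\le K^{i+1}r_i^4/N^2.$$
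Let $\phi_j$ equal $1$ on $S_{i+1}$, $-\mu_{i+1}/(1-\mu_{i+1})$ on $S_i\setminus S_{i+1}$, and $0$ elsewhere. These variables are centred, bounded by $K2^i$, and independent of each other and of $X$. Applying (16) to $\phi X$ gives
$$e=A^*g'+b'+E(\phi X),$$
where
$$g'=\frac n{n_{i+1}}A'e+Y(\phi X),\qquad b'=X-\phi X+B(\phi X).$$
The vector $b'$ vanishes on $S_{i+1}$. Averaging first over $\phi$ and then over the batch gives
$$\mathbb E\|g'\|_2^2\le K^{i+1}r_i^2,\qquad\mathbb E\|b'\|_4^4\le K^{i+1}r_i^4/N,\qquad\mathbb E\|E(\phi X)\|_2^2\le K^{i+1}\xi_ir_i^2.$$
The middle bound uses $\mathbb E_\phi|(B(\phi X))_j|^4\le K^{i+1}(\sum_k|B_{jk}|^2|X_k|^2)^2$ and the bound on the rows of $B$.

The event $\|g'\|_2>2^{-i-1}R\sqrt N$ has probability at most $K^{i+1}r_i^2/N$. On it we use $r_{i+1}\le r_i$. Otherwise, add $g'$ to $g$, and add to $b$ the entries of $b'$ of modulus at most $2^{-i-2}\gamma$. This produces a point of $\mathcal K_{i+1}$. The omitted entries have squared norm at most $K^{i+1}\|b'\|_4^4$. Hence
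$$\mathbb Er_{i+1}^2\le K^{i+1}(r_i^4/N+\xi_ir_i^2).$$
The function $r_i$ is Lipschitz in $\sigma$ with a fixed constant. Poincaré's inequality applied to $r_i^2$ gives $\mathbb E_\sigma r_i^4\le N^2\xi_i^2+KN\xi_i$. Averaging over $\sigma$ proves (15).

*Step 3: convergence.* Let $\delta_0>0$ be small. By (14) and Markov's inequality, outside an $\mathcal F_0$-event of probability at most $4K_1/R^2+8\delta/\delta_0$, we have $\mathbb P_\sigma(r_0^2\le\delta_0N/2)\ge1/2$. Since $\operatorname{Var}_\sigma r_0\le K$, this implies $\xi_0\le\delta_0$ for large $N$.

Put $\delta_i=\delta_0^{(3/2)^i}$, and let $i_*=O(\log\log N)$ be the first index with $\delta_{i_*}<1/N$. If $i<i_*$ and $\xi_i\le\delta_i$, then (15) shows that $\xi_{i+1}>\delta_{i+1}$ has conditional probability at most $2K^{i+1}\delta_i^{1/2}$. The sum of these bounds tends to zero with $\delta_0$. If $\xi_{i_*}<1/N$, one more round gives $\xi_{i_*+1}\le N^{-3/2}$, except with probability at most $2K^{i_*+1}N^{-1/2}=o(1)$.

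Choose $R$ large, then $\delta_0$ small, then $\delta$ small. For large $N$ we obtain $\xi_{i_*+1}\le N^{-3/2}$ with probability at least $1-\epsilon/2$.

Since $\prod_{i\geq 1}\mu_i=\mu$, a final thinning of $S_{i_*+1}$ produces a set $S$ with the law in Definition 2.1. The convex set
$$\mathcal K=\{A^*g+b:\ \|g\|_2\le2R\sqrt N,\ P_Sb=0,\ |b_j|\le w_j-\gamma/2\}$$
contains $\mathcal K_{i_*+1}$. Put $r(\sigma)=\operatorname{dist}(P_S(w\sigma),\mathcal K)$. Averaging over the phases in $S_0\setminus S$ and using Jensen's inequality gives $\mathbb E_\sigma r^2\le N^{-1/2}$. Thus, with total probability at least $1-\epsilon$, we also have $r(\sigma)\le N^{-1/8}$.

*Step 4: the error bound.* For every vector $v$ and every phase vector $\sigma'$,
$$|\langle P_S(w\sigma'),v\rangle|\le2R\sqrt N\|Av\|_2+\sum_{j\notin S}(w_j-\gamma/2)|v_j|+r(\sigma')\|v\|_2.\tag{17}$$
The $L^2$ norm of the left side over $\sigma'$ is at least $\gamma\|P_Sv\|_2$. For large $N$ it follows that
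$$\|v\|_2\lesssim\sqrt N\|Av\|_2+\|P_{S^c}v\|_1.\tag{18}$$
Take $v=\hat x-x$, so that $\|Av\|_2\le2\eta$. Minimality of $\hat x$ gives
$$\operatorname{Re}\langle P_S(w\sigma),v\rangle+\sum_{j\notin S}w_j|v_j|\le2\sum_{j\notin S}w_j|x_j|.$$
Combining this with (17) at $\sigma'=\sigma$ yields
$$\|P_{S^c}v\|_1\lesssim\|P_{S^c}x\|_1+\sqrt N\eta+N^{-1/8}\|v\|_2.$$
Substitution into (18) proves part (i). ∎

### B. Failure below the threshold

Let $p<p_*$, let $U$ attain the maximum defining $p_*$, and put $T=T_U$. In either scenario, the columns with $t_j\in T$ have rank at most $n\dim U$.

Fix $\epsilon>0$ and let $0<\delta<1/2$. Constants below may depend on $\epsilon$, but not on $\delta$. Apply Proposition 3.3 to
$$\lambda=(1-\delta)\,\frac p{p_*}\,\psi(\rho)\,\mathbf 1_T.$$
This gives $u$ with $\mathbb E\operatorname{tr}Q_u=((1-\delta)p\dim U+o(1))N$. Let $\Pi$ be the projection onto the row space of $A_u$. The rank bound shows that, for large $N$,
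$$0\preceq Q_u-Q_u^2\preceq\Pi-Q_u,\qquad\mathbb E\operatorname{tr}(\Pi-Q_u)\lesssim\delta N.$$
Proposition 4.4(−) applies with $\kappa$ independent of $\delta$. Let $v$ be the vector it supplies.

Put $\omega_j=w_je^{u_j/2}/\max_k(w_ke^{u_k/2})$. Admissibility and the last assertion of Proposition 3.3 give $\sum_j\omega_j\gtrsim N$. Write $\mathbb E'$ for expectation given $A$. By Markov's inequality, for small $\delta$ and with probability at least $1-\epsilon$, the matrix $A$ satisfies
$$\operatorname{tr}(\Pi-Q_u)\lesssim\delta N,\quad\mathbb E'\|v\|_2^2\lesssim N,\quad\mathbb E'\|A_uv\|_2^2\lesssim\delta N,\quad\mathbb E'\sum_j\omega_j\partial_j(v_j)\le-c_2N,$$
where $c_2>0$. Fix such an $A$. Define
$$F(v')=\sum_j\omega_j\partial_j(v'_j)+\tfrac12\|v'\|_2^2,$$
and let $\hat v$ minimize $F(v')+\delta^{-1/2}\|A_uv'\|_2^2$. Comparison with a small fixed multiple of $v$ gives $\mathbb E'F(\hat v)\le-c_3N$ for small $\delta$, where $c_3>0$. Comparison with $0$ gives $\|A_u\hat v\|_2^2\le\sqrt\delta N$, because $F\ge-N/2$.

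For fixed $S$, the vector $\hat v$ is the proximal map of an even convex function, evaluated at $-P_S(\omega\sigma)$. It is therefore odd and 1-Lipschitz in $\sigma$. Poincaré's inequality gives $\mathbb E'\hat v\hat v^*\preceq2I$. Since $Q_u\preceq\Gamma_u$,
$$\mathbb E'\|\Pi\hat v\|_2^2\le2\operatorname{tr}(\Pi-Q_u)+\mathbb E'\|A_u\hat v\|_2^2\lesssim\sqrt\delta N.$$
Let $F_*$ be the minimum of $F$ over $\ker A_u$, attained at $v^*$. We have $F_*\le F(\hat v-\Pi\hat v)\le F(\hat v)+\sqrt N\|\Pi\hat v\|_2$. Fixing $\delta$ small enough therefore gives $\mathbb E'F_*\le-c_3N/2$.

As $F_*\le0$, we have $\|v^*\|_2\le2\sqrt N$. Resampling $(\chi_j,\sigma_j)$ increases $F_*$ by at most $2|v_j^*|$. The Efron–Stein inequality bounds the conditional variance of $F_*$ by $16N$. Hence $F_*<0$ with conditional probability tending to one.

On that event, the vector with entries $e^{u_j/2}v_j^*$ on $\mathcal J$, and zero elsewhere, lies in $\ker A$. The objective of (2) has a negative derivative in this direction at every compatible $x$ with support $S$. Since $\epsilon$ was arbitrary, part (ii) follows. ∎

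## VI. Examples

We write $p_{\rm idt}$ and $p_{\rm dist}$ for the two thresholds, and $\bar\psi=\int\psi(\rho)$. In general,
$$\bar\psi/C\le p_{\rm dist}\le p_{\rm idt}\le\bar\psi.$$

### A. Analytic sensor profiles

Suppose that $h_1,\dots,h_C$ are real-analytic and linearly independent. For a proper subspace $U$, the set $T_U$ lies in the zero set of a nonzero analytic function, so it has measure zero. Hence
$$p_{\rm idt}=p_{\rm dist}=\bar\psi/C\qquad\text{for every }\rho.$$
The gains from sparsity and from parallel acquisition multiply exactly, with no assumption on how the sparsity is distributed. This covers the global oscillatory profiles of [1]. For instance, $\psi(0.0864)\approx1/4$ [4, Table I], so at this density eight such coils need about $N/32$ shared samples. The stability constant still depends on the profiles.

### B. Piecewise constant sensor profiles

Let $h=v_a$ on the piece $I_a$ of a finite partition, and put $\psi_a=\int_{I_a}\psi(\rho)$. Maximizing over nonempty sets $E$ of pieces,
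$$p_{\rm idt}=\max_E\frac{\sum_{a\in E}\psi_a}{\operatorname{rank}\{v_a:a\in E\}},\qquad p_{\rm dist}=\max_E\frac{\sum_{a\in E}\psi_a}{|\bigcup_{a\in E}\operatorname{supp}v_a|}.$$
Suppose, as in [1], that the $v_a$ are the columns of a $C\times C$ unitary matrix, and that this matrix has no zero entry. Then $p_{\rm idt}=\max_a\psi_a$, while $p_{\rm dist}=C^{-1}\sum_a\psi_a$. Their ratio is the exact cost of identical sampling. It is the distribution parameter of the sparse and distributed model, with each local sparsity replaced by $\psi_a$.

### C. Banded sensor profiles

Let $d=1$. Suppose that on the interval $I_a$ only the sensors in a set $J_a$ are active, and that their profiles are analytic and linearly independent there. Up to a null set, $T_U$ is then the union of the $I_a$ with $\mathbb C^{J_a}\subseteq U$. Therefore
$$p_{\rm idt}=p_{\rm dist}=\max_{\emptyset\ne J\subseteq\{1,\dots,C\}}\frac1{|J|}\sum_{a:\,J_a\subseteq J}\psi_a.$$
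Clustering may raise the threshold, but sharing the frequencies costs nothing.

### D. Sampling on the grid

Theorem 2.2(i) is false if the frequencies are confined to the DFT grid. Take $d=1$, $C=2$ and $h_c(t)=e^{2\pi\mathrm ict}/\sqrt2$. Let both sensors share a uniformly random half of the $N$ grid frequencies. The second sensor sees the frequencies of the first shifted by one, so $A$ has rank $(3/4+o(1))N$ with probability tending to one.

If $\rho\equiv0.8$, the columns in $S$ are then linearly dependent, and no stable recovery bound can hold. With off-grid frequencies, the same profiles and the same number of samples give exact recovery, because $p_*=\psi(0.8)/2<1/2$. The threshold for general profiles on the grid is not determined here.
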